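\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}[defn]{Assumption}
\newtheorem{thrm}[defn]{Theorem}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{ex}[defn]{Example}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\Cvx}{\operatorname{Cvx}}
\newcommand{\bary}{\operatorname{bar}}
\newcommand{\diag}{\operatorname{diag}}

\title{\Large\bf Jensen's Inequality and the Tower Property Determine Conditional Expectation in Hadamard Spaces under White-Noise Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
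\maketitle

\begin{abstract}
Consider the filtration generated by finitely many observations in white noise over a finite horizon. In every separable Hadamard space, there is exactly one conditional expectation of square-integrable observable targets which satisfies both Jensen's inequality and the tower property. More strongly, each such target is the terminal value of exactly one adapted process that every Lipschitz convex function turns into a submartingale. No smoothness, local compactness, dimension bound or lower curvature bound is assumed. All backward recursions whose steps satisfy Jensen's inequality converge to this process, uniformly over the choice of steps. It follows that Ishihara's characterization of harmonic maps by convex functions holds for continuous maps from Riemannian manifolds into these spaces. For marked point-process observations uniqueness can fail.
\end{abstract}

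\noindent{\itshape Keywords:} Non-Euclidean Conditional Expectation, Jensen's Inequality, Darling Martingales, Hadamard Spaces, Stochastic Filtering, Harmonic Maps.

\noindent{\bf Mathematics Subject Classification (2020):} 60D05, 60G48, 60G35, 53C23, 58E20.

\section{Introduction}
Many quantities that have to be forecast take values in spaces of non-positive curvature. Covariance matrices are a smooth example, and trees are a singular one. In \cite{KH}, Kratsios and Hyndman place efficient portfolios in a Cartan--Hadamard manifold and ask what conditional expectation should mean there. They compare a least-squares definition with a limit of one-step geodesic updates, with the aim of showing that the two describe one object. Behind this comparison lies a broader question. A curved space carries many reasonable notions of mean. Does passing to continuous time remove the choice between them?

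Least squares does not settle the matter, since it violates the tower property \cite{Sturm02,HL}: today's forecast is not the forecast of tomorrow's forecast. If the tower property and Jensen's inequality are both imposed, then successive forecasts form a process which convex functions turn into submartingales. This is Darling's definition of a martingale \cite{Darling}. The question becomes whether such a process is determined by its terminal value.

On smooth manifolds this is well understood. In \cite{Kendall,Picard91}, existence and uniqueness are obtained under convexity assumptions on the target. In \cite{EM,Arnaudon}, the set of all means allowed by Jensen's inequality is studied and related to continuous martingales. Uniqueness comes from It\^o's formula, which shows that a pair of martingales is a martingale in the product manifold, so that the distance between them is a submartingale when the curvature is non-positive. A stochastic calculus with local times is developed for trees in \cite{Picard05} and for polyhedra in \cite{Christiansen}.

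A general Hadamard space has no such calculus. The approach of \cite{Sturm02,Sturm05,CS} is to fix a barycenter and iterate it, with continuous-time limits obtained under further hypotheses such as local compactness. This does not say whether another barycenter, such as those of \cite{EH,Navas}, leads to the same limit. Convexity alone might seem too weak to decide this, because it can behave badly in these spaces: the closed convex hull of three points need not be compact \cite{Goodwin}.

This paper proves that convexity alone does decide it, in every separable Hadamard space, when information arrives through observations in white noise. Theorem~\ref{main} states that a square-integrable observable target is the terminal value of exactly one Darling martingale. Continuity of paths is a conclusion of the theorem, and nothing is assumed about quadratic variation. Any backward recursion which respects Jensen's inequality converges to this martingale, even if the notion of mean changes with time and with the observations. The main content is uniqueness; existence comes out of the same estimate. The forward recursion of \cite{KH} is a different scheme, and their equivalence theorem is not used here.

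The result has an analytic counterpart. In \cite{Ishihara}, harmonic maps between Riemannian manifolds are characterized as the maps which pull local convex functions back to subharmonic functions. For singular targets, harmonic maps are known to have this property \cite{Fuglede}; see also \cite{EF}. Corollary~\ref{ishihara} proves the converse for continuous maps into separable Hadamard spaces, without assuming finite energy. To the best of the author's knowledge, neither this converse nor the uniqueness of Darling martingales was available for general Hadamard targets.

The proof never estimates the increments of the unknown martingale. It compares that martingale with a Lipschitz solution of the non-linear heat equation, smoothing the squared distance between them in the variables of the Lipschitz solution only. The difficulty is the correlation between the two processes. The new step, Lemma~\ref{minorant}, removes it by minimizing over every way in which the smoothed solution could move, at a quadratic cost. The minimum is a convex function, so Jensen's inequality applies to it. To leading order, the cost equals the energy gained from the heat equation.

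Section~\ref{s2} fixes notation. Section~\ref{s3} illustrates the ambiguity of one-step means with covariance matrices. Section~\ref{s4} states the main theorem and its consequences, and Section~\ref{s5} gives an error bound that does not depend on the space. Section~\ref{s6} is a summary. Proofs are collected in the appendix.

\section{Preliminaries and Notation}\label{s2}
Throughout, $(N,d)$ is a separable Hadamard space, that is, a complete separable CAT(0) space. A point $o\in N$ is fixed, and $B_R$ is the closed ball of radius $R$ about $o$. The geodesic from $y_0$ to $y_1$ is written $(y_\theta)_{0\le\theta\le1}$, and $\Cvx(N)$ is the set of real Lipschitz functions which are convex along geodesics. A function $\Psi$ is called \emph{strongly convex} if
\begin{equation}\label{strong}
\Psi(y_\theta)\le(1-\theta)\Psi(y_0)+\theta\Psi(y_1)-\theta(1-\theta)d^2(y_0,y_1).
\end{equation}

The following facts can be found in \cite{Sturm03}. Each function $d^2(\cdot,z)$ is strongly convex. Products of Hadamard spaces are Hadamard spaces, and $d$ is convex on $N\times N$. Reshetnyak's quadruple inequality holds:
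\begin{equation}\label{quad}
\left|d^2(y,z)-d^2(y',z)-d^2(y,z')+d^2(y',z')\right|\le2\,d(y,y')\,d(z,z').
\end{equation}
A probability measure $\mu$ with finite second moment has a unique barycenter $\bary(\mu)$ minimizing $\int d^2(\cdot,z)\mu(dz)$. The map $\bary$ is $1$-Lipschitz for the Wasserstein distance $W_1$, and for $y\in N$ and $f\in\Cvx(N)$,
\begin{align}
\int d^2(y,z)\,\mu(dz)&\ge d^2(y,\bary\mu)+\int d^2(\bary\mu,z)\,\mu(dz),\label{var}\\
f(\bary\mu)&\le\int f\,d\mu.\label{jensen}
\end{align}

A complete probability space $(\Omega,\mathscr F,\pp)$ and a horizon $T<\infty$ are fixed. For a $\sigma$-algebra $\G$, the space $L^2(\G;N)$ consists of the $\G$-measurable $\xi:\Omega\to N$ with $\ee d^2(o,\xi)<\infty$, modulo null sets. The \emph{intrinsic conditional expectation} $\ee^g[\xi|\G]$ is the barycenter of the conditional law of $\xi$. A partition is a set $\Delta=\{0=t_0<\dots<t_n=T\}$, and $|\Delta|$ is its mesh.

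\section{The Geometry of Covariance Forecasts}\label{s3}
The weakest notion of mean considered here is due to \'Emery and Mokobodzki \cite{EM}. For its recent use in CAT(0) spaces see \cite{GMO}.

\begin{defn}[Convex Mean]
A point $x\in N$ is a convex mean of $\mu$ if $f(x)\le\int f\,d\mu$ for every $f\in\Cvx(N)$.
\end{defn}

The barycenter is a convex mean. So is the result of splitting $\mu$ into groups and averaging in stages, and so are limits of such constructions, including the means of \cite{EH,Navas}. In Euclidean space they all coincide. In the covariance factor of the Markowitz space of \cite{KH} they can be arbitrarily far apart.

\begin{ex}[Three Covariance Regimes]\label{three}
Let $N$ be the positive-definite $2\times2$ matrices with the affine-invariant metric. For $\ell>\log3$ and $j=0,1,2$, let $\Sigma_j$ be the conjugate of $\diag(e^\ell,e^{-\ell})$ by the rotation through $j\pi/3$. Let $\Sigma$ be uniform on these three matrices. Its barycenter is invariant under these rotations and has determinant one, so it is the identity.

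Suppose that an intermediate observation reveals whether $\Sigma=\Sigma_0$. The intrinsic conditional expectation is then either $\Sigma_0$ or the midpoint of $\Sigma_1$ and $\Sigma_2$. By \cite[Chapter 4]{Bhatia}, this midpoint is
\[
\frac{\Sigma_1+\Sigma_2}{\sqrt{\det(\Sigma_1+\Sigma_2)}}=\diag(e^{-c},e^{c}),\qquad
e^{2c}=\frac{3e^\ell+e^{-\ell}}{e^\ell+3e^{-\ell}}<3 .
\]
Averaging once more gives $\diag(e^s,e^{-s})$, where $s=(\ell-2c)/3>(\ell-\log3)/3$. This is a second convex mean of the same law. The minimum-variance portfolio of the first forecast is $(1/2,1/2)$, while that of the second tends to $(0,1)$ as $\ell\to\infty$.
\end{ex}

A recursion with $n$ steps makes $n$ such choices, and the discrepancies could accumulate. The next section shows that under white-noise observations their total effect tends to zero with the mesh.

\section{Non-Euclidean Conditional Expectations and Time-Consistent Forecasting}\label{s4}

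\begin{ass}[White-Noise Observations]\label{obs}
The $\sigma$-algebra $\G_0$ contains the null sets, and $\G_t=\G_0\vee\sigma(Y_s:s\le t)$, where
\[
Y_t=\int_0^t\beta_s\,ds+V_t .
\]
Here $V$ is an $m$-dimensional $(\G_t)$-Brownian motion, and $\beta$ is $(\G_t)$-progressive with $\int_0^T|\beta_s|^2ds<\infty$ almost surely.
\end{ass}

This includes the Brownian filtration. It also includes the observation filtration of any filtering model $dY_t=h_t\,dt+dW_t$ in which $W$ is a Brownian motion of a larger filtration, $h$ is progressive for that filtration, and $\ee\int_0^T|h_t|^2dt<\infty$. In that case $\beta_t=\ee[h_t|\G_t]$ and $V$ is the innovations process \cite{FKK}. The sensor may depend on earlier estimates, as it does in \cite{KH}. It is not assumed that $V$, or any other Brownian motion, generates $(\G_t)$; this can fail \cite{DFST}.

\begin{defn}[Darling Martingale]
Let $I$ be $[0,T]$ or a partition. A family $M_t\in L^2(\G_t;N)$, $t\in I$, is a Darling martingale on $I$ if
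\[
f(M_s)\le\ee[f(M_t)|\G_s]\quad\text{a.s.}\qquad\text{for all }f\in\Cvx(N)\text{ and }s\le t\text{ in }I .
\]
Its terminal value is $M_T$. On a partition, it is extended to $[0,T]$ by $M_t=M_{t_k}$ for $t_k\le t<t_{k+1}$.
\end{defn}

On a partition, the definition says that $M_{t_k}$ is some convex mean of the conditional law of $M_{t_{k+1}}$. One example is Sturm's recursion $M_{t_k}=\ee^g[M_{t_{k+1}}|\G_{t_k}]$ from \cite{Sturm02}. Let $\mathscr D(\Delta,\xi)$ be the set of all Darling martingales on $\Delta$ with terminal value $\xi$.

\begin{thrm}[Uniqueness of Conditional Expectation]\label{main}
Let $N$ be a separable Hadamard space, and let Assumption~\ref{obs} hold.
\begin{enumerate}[(i)]
\item Every $\xi\in L^2(\G_T;N)$ is the terminal value of a Darling martingale on $[0,T]$, unique up to modification. It has a version with continuous paths, denoted by $(\CE_t\xi)_{t\le T}$.
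\item All recursions by convex means converge to it:
\[
\lim_{|\Delta|\to0}\ \sup_{M\in\mathscr D(\Delta,\xi)}\ \ee\Big[\sup_{t\le T}d^2(M_t,\CE_t\xi)\Big]=0 .
\]
\item The maps $\CE_t:L^2(\G_T;N)\to L^2(\G_t;N)$ form the only family satisfying
\[
\CE_s\CE_t=\CE_s\quad(s\le t),\qquad f(\CE_t\xi)\le\ee[f(\xi)|\G_t]\quad(f\in\Cvx(N)).
\]
\item In a product of two separable Hadamard spaces, $\CE_t(\xi,\xi')=(\CE_t\xi,\CE_t\xi')$. In particular, for $\xi,\xi'\in L^2(\G_T;N)$,
\[
d(\CE_t\xi,\CE_t\xi')\le\ee[d(\xi,\xi')|\G_t].
\]
\end{enumerate}
\end{thrm}

The proof is given in Appendices~\ref{a1}--\ref{a3}. The target must be observable at time $T$. For a hidden square-integrable signal $X_T$, the theorem applies to a terminal estimate such as $\xi=\ee^g[X_T|\G_T]$. Once that estimate has been chosen, all earlier forecasts are determined.

Some assumption on the observations is necessary, even for covariance matrices.

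\begin{ex}[Point-Process Observations]\label{poisson}
Let $\mu$ be the law in Example~\ref{three}. At a standard exponential time $\vartheta$, an independent mark $\Sigma$ with law $\mu$ is observed. Put $\xi=\Sigma$ if $\vartheta\le T$, and $\xi=o$ otherwise. Let $x$ be any convex mean of $\mu$, and let $(y_\theta)$ be the geodesic from $o$ to $x$. With $\theta(t)=1-e^{-(T-t)}$, set $M_t=y_{\theta(t)}$ for $t<\vartheta$ and $M_t=\Sigma$ for $t\ge\vartheta$. On $\{\vartheta>s\}$, writing $p=e^{-(t-s)}$,
\[
\ee[f(M_t)|\G_s]\ge pf(y_{\theta(t)})+(1-p)f(y_1)\ge f(y_{\theta(s)}).
\]
Hence $M$ is a Darling martingale with terminal value $\xi$. Distinct convex means $x$ at the same distance from $o$ give distinct values of $M_0$. Such means exist when $o$ is the identity: rotate the second mean in Example~\ref{three}.
\end{ex}

\subsection{Forecasting Equations}
When the target is a function of a diffusion driven by the innovations, its forecast solves a backward equation. In a singular space this equation takes the form of a family of scalar inequalities. The diffusion may be degenerate and non-reversible.

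\begin{cor}[Non-Euclidean Kolmogorov Equation]\label{kolm}
Let $dS_t=b(S_t)dt+\varsigma(S_t)dV_t$ in $\rr^p$, with Lipschitz coefficients and transition semigroup $(P_t)$. For each bounded Borel map $F:\rr^p\to N$, there is exactly one bounded map $u:[0,T]\times\rr^p\to N$, Borel in its second variable, such that $u(0,\cdot)=F$ and
\begin{equation}\label{sub}
f(u(t,x))\le P_{t-s}\big[f\circ u(s,\cdot)\big](x)\qquad(s\le t,\ x\in\rr^p,\ f\in\Cvx(N)).
\end{equation}
Under Assumption~\ref{obs}, with $S_0$ measurable for $\G_0$, one has $\CE_t[F(S_T)]=u(T-t,S_t)$.
\end{cor}

For Brownian motion on a manifold, the stationary form of these inequalities is equivalent to the variational notion of harmonicity. A map is called \emph{harmonic} if it belongs to $W^{1,2}_{\rm loc}$ and locally minimizes the energy of Korevaar and Schoen \cite{KS}.

\begin{cor}[Ishihara's Theorem for Hadamard Targets]\label{ishihara}
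Let $U$ be a smooth Riemannian manifold without boundary. A continuous map $u:U\to N$ is harmonic if and only if $f\circ u$ is subharmonic for every $f\in\Cvx(N)$.
\end{cor}

Both corollaries are proved in Appendix~\ref{a4}.

\section{Numerical Error}\label{s5}
Theorem~\ref{main}(ii) permits any convenient convex mean in a backward recursion. For Lipschitz functions of the terminal innovation, the resulting error has a bound which depends neither on that choice nor on the geometry.

\begin{prop}[Universal Error Bound]\label{rate}
Under Assumption~\ref{obs}, let $\xi=F(V_T)$, where $F:\rr^m\to N$ is bounded and $L$-Lipschitz. If $|\Delta|\le1$ and $M\in\mathscr D(\Delta,\xi)$, then
\[
\ee\Big[\sup_{t\le T}d(M_t,\CE_t\xi)\Big]\le C\,L\,|\Delta|^{1/4},
\]
where $C$ depends only on $m$ and $T$.
\end{prop}

The proof is in Appendix~\ref{a5}. In the Markowitz space, for fixed $m$ and $L$, the bound does not grow with the number of assets. The exponent is not claimed to be optimal.

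\section{Summary}\label{s6}
Over one time step, a curved space admits many conditional expectations satisfying Jensen's inequality. Under white-noise observations, iterating any of them on a square-integrable observable target gives the same limit in every separable Hadamard space. That limit is characterized by Jensen's inequality and the tower property. Darling's definition of a martingale, for these filtrations, and Ishihara's description of harmonic maps therefore need no differentiable structure on such a target.

Example~\ref{poisson} shows that jumps in the information can destroy uniqueness. This paper does not decide whether uniqueness holds in every Hadamard space for every filtration whose real martingales are all continuous.

\appendix
\section{Proofs}

\subsection{A Convex Minorant}\label{a1}
The only information available about a Darling martingale concerns convex functions on $N$. The first lemma produces the ones that will be needed.

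\begin{lem}[Convex Minorant]\label{minorant}
Let $q$ be a non-negative quadratic form on a real vector space, and let $K$ be a convex subset containing $0$. Let $\Psi_\zeta:N\to\rr$, $\zeta\in K$, be strongly convex functions depending affinely on $\zeta$. Suppose that $\Psi_0$ is locally Lipschitz and that each difference $\Psi_\zeta-\Psi_{\zeta'}$ is $2q(\zeta-\zeta')^{1/2}$-Lipschitz. Then for every $x\in N$ there is $f\in\Cvx(N)$ with $f(x)=0$ and
\[
f(y)\le\Psi_\zeta(y)-\Psi_\zeta(x)+q(\zeta)\qquad(y\in N,\ \zeta\in K).
\]
\end{lem}

\begin{proof}
Denote the right-hand side by $H(y,\zeta)$. Take $y_0,y_1\in N$ and $\zeta_0,\zeta_1\in K$, and put $\zeta_\theta=(1-\theta)\zeta_0+\theta\zeta_1$. Applying \eqref{strong} to $\Psi_{\zeta_\theta}$ and expanding in $\zeta$ gives
\[
H(y_\theta,\zeta_\theta)\le(1-\theta)H(y_0,\zeta_0)+\theta H(y_1,\zeta_1)-\theta(1-\theta)\big[d^2(y_0,y_1)+q(\zeta_1-\zeta_0)+D\big],
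\]
where $D=(\Psi_{\zeta_1}-\Psi_{\zeta_0})(y_1)-(\Psi_{\zeta_1}-\Psi_{\zeta_0})(y_0)$. Since $|D|\le2d(y_0,y_1)q(\zeta_1-\zeta_0)^{1/2}$, the bracket is non-negative. Thus $H$ is jointly convex.

Let $C$ be a Lipschitz constant for $\Psi_0$ near $x$. Use \eqref{strong} along the geodesic from $x$ to $y$, divide by $\theta$, and let $\theta\to0$. This gives $\Psi_0(y)-\Psi_0(x)-d^2(x,y)\ge-Cd(x,y)$. Therefore
\[
H(y,\zeta)\ge\Psi_0(y)-\Psi_0(x)-2d(x,y)q(\zeta)^{1/2}+q(\zeta)\ge-Cd(x,y).
\]
Define $f(y)=\inf\{H(z,\zeta)+Cd(y,z):z\in N,\ \zeta\in K\}$. The last bound and $H(x,0)=0$ show that $f$ is finite and $f(x)=0$. It is $C$-Lipschitz and lies below each $H(\cdot,\zeta)$. It is convex because it is a partial infimum of a jointly convex function of $(y,z,\zeta)$.
\end{proof}

\subsection{The Comparison Field}\label{a2}
Fix $R\ge1$, an $L$-Lipschitz map $F:\rr^p\to B_R$, and a continuous map $\sigma:\rr\to\rr^{p\times m}$ with columns $\sigma_i$. Write
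\[
\mathcal A_t=\frac12\sum_{i=1}^m(\sigma_i(t)\cdot\nabla)^2,\qquad
C_\sigma^2=\sup_{-2\le t\le T}\sum_i|\sigma_i(t)|^2,\qquad
\langle y\rangle=R+d(o,y).
\]
Gradients act on the variable in $\rr^p$. The function $\Phi$ below should be thought of as the smoothed squared distance from $y$ to the solution of the backward heat equation with terminal value $F$.

\begin{lem}[Comparison Field]\label{field}
For every $\eta>0$ there are a constant $\Lambda$, a function $\Phi:[0,T]\times\rr^p\times N\to[0,\infty)$ of class $C^{1,2}$ in $(t,w)$, a bounded Lipschitz field $G_{t,w}$ of non-negative quadratic forms on $\rr^p$, and a Borel function $c(t,w,a)$ with the following properties.
\begin{enumerate}[(a)]
\item The function $\Phi$ behaves like a squared distance:
\begin{gather*}
d(y,y')\le\sqrt{\Phi(t,w,y)}+\sqrt{\Phi(t,w,y')},\\
\sqrt{\Phi(t,w,y)}\le\langle y\rangle,\qquad \sqrt{\Phi(T,w,y)}\le d(y,F(w))+\eta,\\
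\big|\sqrt{\Phi(t,w,y)}-\sqrt{\Phi(t',w',y')}\big|\le L\big(C_\sigma|t-t'|^{1/2}+|w-w'|\big)+d(y,y').
\end{gather*}
\item For $a\in\rr^p$,
\[
|a\cdot\nabla\Phi|\le2\langle y\rangle\,G_{t,w}(a)^{1/2},\qquad
(\partial_t+\mathcal A_t)\Phi\ge\sum_iG_{t,w}(\sigma_i(t))-\eta\langle y\rangle .
\]
\item One has $0\le c(t,w,a)\le e^{2\Lambda|a|}G_{t,w}(a)$. If $(X,A)$ is any random pair in $N\times\rr^p$ with $X$ square-integrable, and $x$ is a convex mean of the law of $X$, then
\begin{equation}\label{decouple}
\ee\,\Phi(t,w+A,X)+\ee\,c(t,w,A)\ge\ee\,\Phi(t,w+A,x).
\end{equation}
\end{enumerate}
\end{lem}

Steps 1--3 of the proof adapt known ideas. The barycentric iteration and its Lipschitz bound follow \cite{Sturm05}, the parallelogram identity is that of \cite{KS}, and (b) is a smoothed form of the inequality $(\Delta-\partial_t)d^2(y,u)\ge2|\nabla u|^2$ for harmonic map heat flows \cite{ZZ}. The new assertion is (c), in which $X$ and $A$ may depend on each other in any way.

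\begin{proof}
\emph{Step 1: limits of distances.} For $0<\epsilon\le1$ put $h=\sqrt{m\epsilon}$ and $r_k=T-k\epsilon$. Let $v_0=F$, and let $v_{k+1}(u)$ be the barycenter of the $2m$ equally weighted points $v_k(u\pm h\sigma_i(r_k))$. Each $v_k$ is $L$-Lipschitz with values in $B_R$. Set $v^\epsilon(r,\cdot)=v_k$ for $r_{k+1}<r\le r_k$.

For $l>k$, iterating \eqref{jensen} gives $f(v_l(u))\le\ee f(v_k(u+W))$, where $W$ is a sum of $l-k$ independent centered steps. Taking $f=d(\cdot,v_k(u))$ yields
\[
d\big(v^\epsilon(r,u),v^\epsilon(r',u)\big)\le LC_\sigma(|r-r'|+\epsilon)^{1/2}\qquad(r,r'\in[-1,T]).
\]
By the Arzel\`a--Ascoli argument and separability of $N$, there is a sequence $\epsilon\to0$ along which
\[
d^2(y,v^\epsilon(r,u))\to\phi(r,u,y),\qquad d\big(v^\epsilon(r,u),v^\epsilon(r,u')\big)\to\varrho_r(u,u'),
\]
for every $y$, locally uniformly in the other variables. Only real functions are required to converge, so no compactness of $N$ is used. The limits are continuous. Each $\phi(r,u,\cdot)$ is strongly convex, and $\phi$ satisfies the inequalities in (a) with $\eta=0$, for times in $[-1,T]$.

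\emph{Step 2: the energy is a quadratic form.} Each $\varrho_r$ is a pseudometric bounded by $L|u-u'|$. Kirchheim's theorem \cite{Kirchheim}, applied to the Lipschitz map from $\rr^p$ to its metric quotient, gives for almost every $u$ a seminorm such that
\[
\varrho_r(u+a,u+a')=\|a-a'\|_{r,u}+o(|a|+|a'|).
\]
Inequality \eqref{quad} passes to $\varrho_r$. Applied to small parallelograms, it gives
\[
\|a+a'\|_{r,u}^2+\|a-a'\|_{r,u}^2\le2\|a\|_{r,u}^2+2\|a'\|_{r,u}^2 .
\]
Replacing $(a,a')$ by $(a+a',a-a')$ gives the reverse inequality. Hence $g_{r,u}=\|\cdot\|_{r,u}^2$ is a quadratic form, bounded by $L^2|\cdot|^2$. As a limit of difference quotients it is jointly measurable in $(r,u)$. For fixed $y,y'$, the triangle inequality and \eqref{quad} give, for almost every $(r,u)$ and all $a$,
\begin{equation}\label{mixed}
\begin{aligned}
|a\cdot\nabla\phi(r,u,y)|&\le2\langle y\rangle\,g_{r,u}(a)^{1/2},\\
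|a\cdot\nabla\phi(r,u,y)-a\cdot\nabla\phi(r,u,y')|&\le2d(y,y')\,g_{r,u}(a)^{1/2}.
\end{aligned}
\end{equation}

\emph{Step 3: smoothing.} Let $\kappa$ be the probability density on $\rr^p$ proportional to $\exp(-\sqrt{1+\Lambda^2|u|^2})$. Its logarithm is concave and $\Lambda$-Lipschitz, and all derivatives of $\kappa$ are integrable. For $0<\tau\le1$ define
\begin{gather*}
\nu_{t,w}(dr,du)=\tau^{-1}1_{[t-\tau,t]}(r)\,\kappa(w-u)\,dr\,du,\\
\Phi(t,w,y)=\int\phi(r,u,y)\,d\nu_{t,w},\qquad G_{t,w}=\int g_{r,u}\,d\nu_{t,w}.
\end{gather*}
These have the stated regularity. Minkowski's inequality gives (a), with terminal error at most
\begin{equation}\label{terminal}
L\big(C_\sigma\sqrt\tau+C_p/\Lambda\big),
\end{equation}
where $C_p$ depends only on $p$. The gradient bound in (b) follows from \eqref{mixed}.

For the second part of (b), fix $y$ and write $\phi_k=d^2(y,v_k)$ and $\sigma_i=\sigma_i(r_k)$. By \eqref{var} and the inequality $d^2(z,z')+d^2(z,z'')\ge\frac12d^2(z',z'')$,
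\begin{equation}\label{discrete}
\frac1{2m}\sum_{i,\pm}\phi_k(u\pm h\sigma_i)-\phi_{k+1}(u)\ge\epsilon\sum_iD_{k,i}(u),\qquad
D_{k,i}(u)=\frac{d^2\big(v_k(u-h\sigma_i),v_k(u+h\sigma_i)\big)}{(2h)^2}.
\end{equation}
After convolution with $\kappa$, the left-hand side equals
\[
\kappa*\phi_k-\kappa*\phi_{k+1}+\epsilon\mathcal A_{r_k}(\kappa*\phi_k)+O(\epsilon^{3/2}).
\]
To bound the right-hand side, let $\theta=2jh$ with $j$ a positive integer. The triangle and Cauchy--Schwarz inequalities give
\[
\theta^{-2}d^2\big(v_k(u),v_k(u+\theta\sigma_i)\big)\le\frac1j\sum_{l=0}^{j-1}D_{k,i}\big(u+(2l+1)h\sigma_i\big).
\]
Since $\log\kappa$ is $\Lambda$-Lipschitz, it follows that
\[
\kappa*D_{k,i}(w)\ge e^{-\Lambda C_\sigma\theta}\int\kappa(w-u)\,\theta^{-2}d^2\big(v_k(u),v_k(u+\theta\sigma_i)\big)\,du .
\]
Sum the convolved inequality \eqref{discrete} over $r_k\in(t-\tau,t]$. Let $\epsilon\to0$ with $2jh$ tending to a fixed $\theta>0$, and then let $\theta\to0$. Dominated convergence gives
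\[
\partial_t\Phi(t,w,y)+\frac1\tau\int_{t-\tau}^t\mathcal A_r\big(\kappa*\phi(r,\cdot,y)\big)(w)\,dr\ \ge\ \int\sum_ig_{r,u}(\sigma_i(r))\,d\nu_{t,w}.
\]
The Hessian of $\kappa*\phi$ has operator norm at most $2\Lambda L\langle y\rangle$, and $g$ is bounded. Replacing $\sigma(r)$ by $\sigma(t)$ therefore costs at most $\eta\langle y\rangle$ when $\tau$ is small enough for the given $\Lambda$. It costs nothing if $\sigma$ is constant. Choosing first $\Lambda$ large and then $\tau$ small proves (a) and (b).

\emph{Step 4: decoupling.} Fix $(t,w)$. For bounded measurable vector fields $\zeta:\rr^p\to\rr^p$ put
\[
q(\zeta)=\int g_{r,u}(\zeta(u))\,d\nu_{t,w},\qquad
\Psi_\zeta(y)=\Phi(t,w,y)+\int\zeta(u)\cdot\nabla\phi(r,u,y)\,d\nu_{t,w}.
\]
By Step 2, $q$ is a non-negative quadratic form. By \eqref{mixed} and Cauchy--Schwarz, $\Psi_\zeta-\Psi_{\zeta'}$ is $2q(\zeta-\zeta')^{1/2}$-Lipschitz. For $a\in\rr^p$ define
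\[
\zeta_a(u)=a\int_0^1\frac{\kappa(w+\theta a-u)}{\kappa(w-u)}\,d\theta,\qquad c(t,w,a)=q(\zeta_a).
\]
Integrating $\nabla\Phi$ along the segment from $w$ to $w+a$ shows that $\Psi_{\zeta_a}=\Phi(t,w+a,\cdot)$. Let $K$ be the convex hull of the fields $\zeta_a$; it contains $0$. For $\zeta\in K$, the function $\Psi_\zeta$ is a convex combination of strongly convex functions, so it is strongly convex. Lemma~\ref{minorant} now provides $f\in\Cvx(N)$ with $f(x)=0$ and
\[
f(y)\le\Phi(t,w+a,y)-\Phi(t,w+a,x)+c(t,w,a)\qquad\text{for all }y,a .
\]
Substituting $(y,a)=(X,A)$ and using $\ee f(X)\ge f(x)$ proves \eqref{decouple}.

Finally, put $\lambda(u)=(\nabla\log\kappa)(w-u)$, so that $|\lambda|\le\Lambda$. Concavity of $\log\kappa$ bounds the ratio in $\zeta_a$ by $e^{\theta a\cdot\lambda(u)}$. Hence
\begin{equation}\label{cost}
c(t,w,a)\le\int\Big(\int_0^1e^{2\theta a\cdot\lambda(u)}d\theta\Big)g_{r,u}(a)\,d\nu_{t,w}\le e^{2\Lambda|a|}G_{t,w}(a).\qedhere
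\end{equation}
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{a3}
The next lemma reduces an arbitrary bounded target to a Lipschitz function of a process with small drift.

\begin{lem}[Approximation of the Target]\label{approx}
Let Assumption~\ref{obs} hold, let $\xi\in L^2(\G_T;N)$ take values in $B_R$, and let $\eta>0$. There are a Lipschitz map $F:\rr^p\to B_R$ and a process
\[
Z_t=Z_0+\int_0^t\sigma(r)\,(dV_r+\alpha_r\,dr)
\]
such that $\|d(\xi,F(Z_T))\|_2\le\eta$. Here $Z_0$ is bounded and $\G_0$-measurable, $\sigma$ is deterministic and continuous, and $\alpha$ is progressive with $\int_0^T|\alpha_r|^2dr\le\eta^2$ almost surely.
\end{lem}

\begin{proof}
Choose a bounded elementary process $\beta'=\sum_jb_j1_{(s_j,s_{j+1}]}$, with $b_j$ measurable for $\G_{s_j}$, such that the event $E=\{\int_0^T|\beta-\beta'|^2dr\ge\eta^2\}$ has probability at most $\eta^2/(16R^2)$. Put $Y'_t=Y_t-\int_0^t\beta'_r\,dr$. By induction on $j$, the path of $Y$ on $[0,s_j]$ is measurable for $\G_0\vee\sigma(Y')$. Thus $\G_T=\G_0\vee\sigma(Y')$. Integration by parts and the Weierstrass theorem show that $\sigma(Y')$ is generated by the vectors $\int_0^Tr^l\,dY'_r$, $l\ge0$.

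Consequently $\xi$ can be approximated in $L^2$ by a Borel function, with finitely many values $x_i\in B_R$, of a vector $Z'=Z_0+\int_0^T\sigma\,dY'$. The entries of $Z'$ are finitely many of these integrals and finitely many indicators of sets in $\G_0$. By inner regularity, there are disjoint compact sets $K_i$, carrying almost all the law of $Z'$, on which this function equals $x_i$. Let $F=x_i$ on $K_i$. Across small disjoint neighborhoods of the $K_i$, let $F$ run along the geodesic from $x_i$ to $o$, linearly in the distance to $K_i$. Let $F=o$ elsewhere. Then $F$ is Lipschitz, and the choices can be made so that $\|d(\xi,F(Z'))\|_2\le\eta/2$.

Finally set $\alpha_t=(\beta_t-\beta'_t)1\{\int_0^t|\beta-\beta'|^2dr<\eta^2\}$. Then $Z_T=Z'$ outside $E$, and $E$ contributes at most $2R\,\pp(E)^{1/2}\le\eta/2$ to the error.
\end{proof}

Fix $\xi\in L^2(\G_T;N)$ and let $\Theta=\operatorname{ess\,sup}_t\ee[d(o,\xi)|\G_t]$. Doob's inequality gives $\Theta\in L^2$. Since $d(o,\cdot)\in\Cvx(N)$, every $M\in\mathscr D(\Delta,\xi)$ satisfies $\sup_td(o,M_t)\le\Theta$.

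\begin{lem}[Uniform Comparison]\label{trap}
For every $\varepsilon>0$ there are $\delta>0$, a continuous process $Z$, and a field $\Phi$ as in Lemma~\ref{field} such that
\[
\ee\Big[\sup_{t\le T}\sqrt{\Phi(t,Z_t,M_t)}\Big]\le8\varepsilon\qquad\text{whenever }|\Delta|\le\delta\text{ and }M\in\mathscr D(\Delta,\xi).
\]
\end{lem}

\begin{proof}
\emph{Choice of parameters.} Let $\xi_R$ equal $\xi$ on $\{\xi\in B_R\}$ and $o$ elsewhere. Choose $R\ge1$ with $\|d(\xi,\xi_R)\|_2\le\varepsilon$, and put $\Xi=R+\Theta$. Next choose $0<\eta\le\min(1,\varepsilon)$ with
\begin{equation}\label{eta}
\eta\,\|\Xi\|_2\big(T+2\sqrt{6R^2+2RT}\big)\le\varepsilon^2 .
\end{equation}
With this $\eta$, apply Lemma~\ref{approx} to $\xi_R$, and then Lemma~\ref{field} to the resulting $F$ and $\sigma$.

Set $\gamma_r=\sum_iG_{r,Z_r}(\sigma_i(r))$. This process is bounded, and $G_{r,Z_r}(\sigma(r)\alpha_r)\le\gamma_r|\alpha_r|^2$. For $y\in L^2(\G_s;N)$, It\^o's formula in $\rr^p$ and Lemma~\ref{field}(b) give
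\begin{equation}\label{ito}
\ee[\Phi(t,Z_t,y)|\G_s]\ge\Phi(s,Z_s,y)+\ee\Big[\int_s^t\Big(\gamma_r-\langle y\rangle\big(\eta+2\sqrt{\gamma_r}\,|\alpha_r|\big)\Big)dr\,\Big|\,\G_s\Big].
\end{equation}
The stochastic integral has zero conditional mean because $|\nabla\Phi|\le2L\langle y\rangle$. Take $y=o$, $s=0$, $t=T$, and write $\Gamma=\ee\int_0^T\gamma_r\,dr$. Then $\Gamma\le R^2+RT+2R\sqrt\Gamma$, so
\begin{equation}\label{energy}
\Gamma\le6R^2+2RT .
\end{equation}
This bound does not involve $F$ or $\sigma$, which is why $\eta$ could be chosen before them.

\emph{One step.} Let $M\in\mathscr D(\Delta,\xi)$. Since $N$ is separable, the $1$-Lipschitz convex functions vanishing at $o$ have a countable subfamily which is sequentially dense for pointwise convergence. By dominated convergence, $M_{t_k}$ is therefore almost surely a convex mean of the conditional law of $M_{t_{k+1}}$ given $\G_{t_k}$. Write
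\[
\ee_k=\ee[\,\cdot\,|\G_{t_k}],\qquad A_k=Z_{t_{k+1}}-Z_{t_k},\qquad Q_k=\Phi(t_k,Z_{t_k},M_{t_k}).
\]
Apply \eqref{decouple} to the regular conditional law of $(M_{t_{k+1}},A_k)$, with $t=t_{k+1}$, $w=Z_{t_k}$ and $x=M_{t_k}$. Then apply \eqref{ito} with $y=M_{t_k}$. The result is
\begin{equation}\label{step}
\ee_kQ_{k+1}\ge Q_k-e_k-e'_k,
\end{equation}
where
\[
e_k=\ee_k\Big[\Xi\int_{t_k}^{t_{k+1}}\big(\eta+2\sqrt{\gamma_r}\,|\alpha_r|\big)dr\Big],\qquad
e'_k=\Big(\ee_k\Big[c(t_{k+1},Z_{t_k},A_k)-\int_{t_k}^{t_{k+1}}\gamma_r\,dr\Big]\Big)^+ .
\]
Neither error depends on $M$. By Cauchy--Schwarz, \eqref{energy} and \eqref{eta}, one has $\sum_k\ee e_k\le\varepsilon^2$.

\emph{The cost cancels the energy.} In this paragraph, constants may depend on all the choices above, but not on $\Delta$ or $M$. Let $\delta_k=t_{k+1}-t_k\le1$ and $G_k=G_{t_{k+1},Z_{t_k}}$. Split $A_k=W_k+D_k$, where $W_k=\int_{t_k}^{t_{k+1}}\sigma\,dV$ is Gaussian and independent of $\G_{t_k}$, and
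\[
|D_k|^2\le C\delta_k\int_{t_k}^{t_{k+1}}|\alpha_r|^2dr .
\]
In particular $|D_k|\le C\sqrt{\delta_k}$ and $\sum_k|D_k|^2\le C|\Delta|$. Since $G$ is bounded,
\[
\ee\big[(e^{2\Lambda|A_k|}-1)G_k(A_k)\big]\le C\delta_k^{3/2},\qquad
\sum_k\ee|G_k(A_k)-G_k(W_k)|\le C|\Delta|^{1/2}.
\]
Moreover $\ee_kG_k(W_k)=\int_{t_k}^{t_{k+1}}\sum_iG_k(\sigma_i(r))\,dr$. Since $G$ is Lipschitz, this differs from $\int_{t_k}^{t_{k+1}}\gamma_r\,dr$ by at most $C\delta_k^{3/2}$ in $L^1$. With the bound on $c$ in Lemma~\ref{field}(c), these estimates give $\sum_k\ee e'_k\le C|\Delta|^{1/2}$.

\emph{Conclusion.} Lemma~\ref{field}(a) gives $\sqrt{Q_n}\le d(\xi,F(Z_T))+\eta$, so $\ee Q_n\le9\varepsilon^2$. For small mesh, the variable $J=Q_n+\sum_k(e_k+e'_k)$ thus has mean at most $11\varepsilon^2$. Iterating \eqref{step} gives $0\le Q_k\le\ee_kJ$. Doob's weak inequality yields $\pp(\max_k\sqrt{Q_k}\ge\lambda)\le\ee J/\lambda^2$, and integration in $\lambda$ gives
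\begin{equation}\label{max}
\ee\max_k\sqrt{Q_k}\le2\sqrt{\ee J}\le7\varepsilon .
\end{equation}
By Lemma~\ref{field}(a), passing from partition times to all times adds at most
\begin{equation}\label{interp}
L\Big(C_\sigma|\Delta|^{1/2}+\ee\sup_{|t-s|\le|\Delta|}|Z_t-Z_s|\Big),
\end{equation}
which tends to zero with the mesh.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Each set $\mathscr D(\Delta,\xi)$ is non-empty, since it contains Sturm's recursion. Let $M\in\mathscr D(\Delta,\xi)$ and $M'\in\mathscr D(\Delta',\xi)$, with both meshes at most the $\delta$ of Lemma~\ref{trap}. The first inequality in Lemma~\ref{field}(a) gives
\[
\ee\sup_td(M_t,M'_t)\le16\varepsilon .
\]
Since $N$ is complete, there is an adapted c\`adl\`ag process $\widehat M$ to which all these processes converge in the metric $\ee\sup_td$, uniformly over $\mathscr D(\Delta,\xi)$. All distances involved are bounded by $2\Theta\in L^2$, so the convergence also holds in the mean square sense of (ii).

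Clearly $\widehat M_T=\xi$. Using partitions which contain two given times shows that $\widehat M$ is a Darling martingale. The estimate of Lemma~\ref{trap} passes to $\widehat M$. Because $\Phi$ and $Z$ are continuous,
\[
\ee\sup_td(\widehat M_{t-},\widehat M_t)\le2\,\ee\sup_t\sqrt{\Phi(t,Z_t,\widehat M_t)}\le16\varepsilon
\]
for every $\varepsilon$, so $\widehat M$ has continuous paths. If $M$ is any Darling martingale on $[0,T]$ with terminal value $\xi$, its restriction to $\Delta$ belongs to $\mathscr D(\Delta,\xi)$. Taking partitions which contain $t$ gives $M_t=\widehat M_t$ almost surely. This proves (i) and (ii), with $\CE_t\xi=\widehat M_t$.

For (iii), the stopped process $\widehat M_{\cdot\wedge t}$ is a Darling martingale with terminal value $\CE_t\xi$. Uniqueness gives the tower property, and Jensen's inequality holds by definition. Conversely, let $(\CE'_t)$ have both properties. Jensen's inequality at time $T$, for $f=d(z,\cdot)$ with $z$ in a countable dense set, forces $\CE'_T\xi=\xi$. For $s\le t$,
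\[
f(\CE'_s\xi)=f(\CE'_s\CE'_t\xi)\le\ee[f(\CE'_t\xi)|\G_s].
\]
Thus $(\CE'_t\xi)$ is a Darling martingale, and (i) gives $\CE'_t=\CE_t$.

For (iv), apply (i) in the product space. Each component of $\CE_t(\xi,\xi')$ is a Darling martingale in its own factor, and is therefore identified by (i). The last inequality is Jensen's inequality for $d\in\Cvx(N\times N)$.
\end{proof}

\subsection{Derivation of the Forecasting Equations}\label{a4}

\begin{proof}[Proof of Corollary~\ref{kolm}]
For a bounded Borel map $v$, let $P^g_tv(x)$ be the barycenter of the image of $P_t(x,\cdot)$ under $v$. Let $S^x$ be the diffusion started at $x$. If $\delta_1+\dots+\delta_n=t$, then $P^g_{\delta_1}\cdots P^g_{\delta_n}F(x)$ is the initial value of Sturm's recursion for $F(S^x_t)$ in the filtration of $V$. By Theorem~\ref{main}(ii), it converges for every $x$ as $\max_i\delta_i\to0$. Call the limit $u(t,x)$; it is bounded, and Borel in $x$. Take steps whose final block has total length $s$, apply \eqref{jensen} to the other steps, and pass to the limit by dominated convergence. This proves \eqref{sub}.

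Conversely, if $u$ satisfies \eqref{sub}, the Markov property makes $r\mapsto u(t-r,S^x_r)$ a Darling martingale with terminal value $F(S^x_t)$. Theorem~\ref{main}(i) determines its initial value $u(t,x)$. The same argument in $(\G_t)$ proves the last assertion, since $V$ is a $(\G_t)$-Brownian motion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{ishihara}]
Let $B\subset U$ be a small closed geodesic ball. The following known facts are used. For each Lipschitz $\psi:B\to N$ there is a unique energy minimizer $v$ with the trace of $\psi$. It is locally Lipschitz in the interior, with constants controlled by its local energy \cite[Theorems 2.2 and 2.4.6]{KS}. Also, the Laplacian of $d^2(o,v)$ is weakly at least $2|\nabla v|^2$; see \cite{Jost} and \cite[Section 1.3]{ZZ}. Testing against a cutoff function shows that the interior Lipschitz constants are controlled by $\sup d(o,v)$.

The known implication is recalled first. Let $f\in\Cvx(N)$, and let $H$ be the harmonic function on $B$ with boundary values $f\circ\psi$. The pair $(v,H)$ minimizes energy in $N\times\rr$, and its trace lies in the epigraph of $f$. Projection onto this closed convex set does not increase energy. By uniqueness of the minimizer,
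\begin{equation}\label{barrier}
f\circ v\le H .
\end{equation}
Applied on all small balls, this shows that harmonic maps pull functions in $\Cvx(N)$ back to subharmonic functions. With $f=d(\cdot,\psi(x_0))$ and $x_0\in\partial B$, it shows that $v$ attains its boundary values continuously. With $f=d(o,\cdot)$, it gives $\sup d(o,v)\le\sup d(o,\psi)$.

Now let $u$ be continuous, with $f\circ u$ subharmonic for every $f\in\Cvx(N)$. Let $S$ be Brownian motion on $U$, started at $x\in B$ and stopped on $\partial B$. In a chart containing $B$, it is a strong solution of an equation driven by a Euclidean Brownian motion. Both $u(S_t)$ and $v(S_t)$ are bounded Darling martingales in that Brownian filtration. Theorem~\ref{main}(i) and (iv) give $d(u(x),v(x))\le\ee\,d(u(S_T),v(S_T))$. Letting $T\to\infty$,
\begin{equation}\label{maxprinciple}
\sup_Bd(u,v)\le\sup_{\partial B}d(u,\psi).
\end{equation}

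The map $u$ is a uniform limit on $B$ of Lipschitz maps $\psi(x)=\bary\big(\sum_i\chi_i(x)\delta_{u(x_i)}\big)$, where $(\chi_i)$ is a fine finite smooth partition of unity and $x_i\in\operatorname{supp}\chi_i$. By \eqref{maxprinciple}, the corresponding minimizers converge uniformly to $u$. They are uniformly bounded, so their interior Lipschitz constants are uniformly bounded. Hence $u$ is locally Lipschitz on $U$. One may therefore take $\psi=u$ in \eqref{maxprinciple}, which gives $u=v$ on $B$.
\end{proof}

\subsection{Proof of Proposition~\ref{rate}}\label{a5}
Put $\delta=|\Delta|$. Repeat the proof of Lemma~\ref{trap} with $Z=V$, $\sigma$ the identity and $\alpha=0$, and construct $\Phi$ with $\tau=\Lambda^{-2}=\delta^{1/2}$. Constants now depend only on $m$ and $T$.

Since $\sigma$ is constant, Lemma~\ref{field}(b) has no error term, and \eqref{step} holds with $e_k=0$. By \eqref{terminal}, $Q_n\le CL^2\delta^{1/2}$. Conditionally on $\G_{t_k}$, the increment $A_k$ is a centered Gaussian vector. Averaging the first bound in \eqref{cost} over $\pm A_k$, and using $\Lambda^2\delta_k\le1$, gives
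\[
\ee_k\,c(t_{k+1},V_{t_k},A_k)\le\ee_k\big[\cosh(2\Lambda|A_k|)G_k(A_k)\big]\le\delta_k\operatorname{tr}G_k+CL^2\Lambda^2\delta_k^2 .
\]
The function $\operatorname{tr}G_{t,w}$ is $CL^2/\tau$-Lipschitz in $t$, and its second derivatives in $w$ are bounded by $CL^2\Lambda^2$. Hence $|\ee_k\gamma_r-\operatorname{tr}G_k|\le CL^2\Lambda^2\delta_k$ for $t_k\le r\le t_{k+1}$. It follows that
\[
\sum_ke'_k\le CL^2\Lambda^2\delta=CL^2\delta^{1/2}.
\]
Thus $\ee J\le CL^2\delta^{1/2}$. The first inequality in \eqref{max}, the bound \eqref{interp} and the Brownian modulus of continuity give
\[
\ee\sup_t\sqrt{\Phi(t,V_t,M_t)}\le CL\delta^{1/4}.
\]
With the same $\Phi$, this estimate holds for every partition of mesh at most $\delta$. By Theorem~\ref{main}(ii), it also holds with $\CE_t\xi$ in place of $M_t$. Adding the two estimates and using Lemma~\ref{field}(a) completes the proof. \qed

\end{document}
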